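# Partial Identification of Treatment Effects with Nearly Linear Generative Models: A Tight Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on treatment effects computed with generative causal models are known to become sharp when both the data and the generator are linear. We ask how much is lost when the data remain linear but each slope of the generator may vary within an interval of length $\eta$. We assume that path coefficients do not cancel and that each of the $m$ observed variables has private noise with a regular, everywhere positive density, such as a Gaussian. We prove a dichotomy, decided by a polynomial-time graphical criterion. Either the bounds on the average treatment effect converge to a point for every $\eta$, or for all small $\eta$ their width is at least $c\eta^{\lfloor m/2\rfloor}$ at every sample size. The exponent is optimal: for every $m\ge3$ we construct a graph whose limiting width has order exactly $\eta^{\lfloor m/2\rfloor}$. The same results hold for the uniform average treatment derivative and its smoothed versions.

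## 1 Introduction

Linear models identify many treatment effects that do-calculus cannot. In the instrumental variable (IV) graph, for example, the effect is a ratio of two covariances. But linearity also describes how each individual would respond to treatments they never received, and data that fit a linear model need not come from one.

This matters for partial identification with generative models. Balazadeh, Syrgkanis and Krishnan (2022) bound the average treatment effect (ATE) by optimizing over generators that respect a causal graph and fit the data in Wasserstein distance. They prove convergence to the optimal bounds for linear data. Their proof also restricts the generator to be linear, whereas their algorithm trains neural networks. Tan, Blanchet and Syrgkanis (2024) prove a consistency theorem for Lipschitz generators, but it does not say how wide the limiting bounds are when the effect is not identified.

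We study the passage between these two settings. The data are exactly linear, and each slope of the generator may vary by at most $\eta$ across inputs and individuals. One might expect an effect that is identified only through linearity to lose accuracy in proportion to $\eta$. One might also hope that some such effects remain identified until $\eta$ crosses a threshold. Under the assumptions of Section 2, the loss can have any positive integer order, and there is never a threshold. We prove three things.

- **A complete criterion.** We characterize the graphs in which linear data determine the ATE among all models with continuous mechanisms. They include graphs in which do-calculus fails.
- **A lower bound for every other graph.** For all small $\eta$, some generator reproduces the observed distribution exactly and changes the ATE by at least $c\eta^{\lfloor m/2\rfloor}$, where $m$ is the number of observed variables.
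- **Matching examples of every size.** For each $m\ge3$, we give a graph on which the limiting width has exactly this order.

## 2 Problem Setup & Background

**Data generating model.** Let $\mathcal G$ be an acyclic directed mixed graph on a set $\mathbf V$ of $m$ real variables, including a treatment $T$ and an outcome $Y\ne T$. A *model* has independent latent variables, each of which enters one equation or the equations of a bidirected clique. Its equations $V_w=f_w(V_{\mathrm{pa}(w)},U_w)$ are measurable, and continuous in the parents. We suppress $U_w$ and regard $f_w$ as a random continuous function. We write $P_{\mathcal M}$ for the observed law of a model $\mathcal M$, and $Y_t$ for the outcome under $do(T=t)$.

**Assumption 1 (Linear data).** The true model, with observed law $P$, is
$$V_w=b_w\cdot V_{\mathrm{pa}(w)}+\varepsilon_w,\qquad \varepsilon_w=C_w+N_w .$$
Here $N_w$ is a latent variable that enters only equation $w$, and $C_w$ is an integrable function of the other latents of $w$. The density $q_w$ of $N_w$ is continuous and positive on $\mathbb R$. Its distribution function satisfies $\min(Q_w,1-Q_w)\le\kappa q_w$ for a constant $\kappa$.

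Gaussian, Laplace and logistic noise all qualify. For $B\subseteq\mathbf V$, let $\tau^B_{pw}$ be the sum, over directed paths from $p$ to $w$ in the induced graph $\mathcal G[B]$, of the products of the coefficients. The trivial path gives $\tau^B_{ww}=1$.

**Assumption 2 (No cancellation).** For all $B$, $\tau^B_{pw}\ne0$ whenever $\mathcal G[B]$ has a directed path from $p$ to $w$.

This holds for all positive coefficients, and for all coefficients outside a null set. We abbreviate $\tau_{Tw}=\tau^{\mathbf V}_{Tw}$, and $\tau_{pw}=\tau_{pw}^{\mathbf V\setminus T}$ for $p,w\neq T$. The true response curve has slope $\tau=\tau_{TY}$.

**Nearly linear generators.** Fix $L>\max|b_{wp}|$.

**Definition 1.** A model belongs to $\mathfrak M_\eta$ if each edge $p\to w$ has a nonrandom closed interval $I_{wp}\subseteq[-L,L]$, of length at most $\eta$, that almost surely contains all difference quotients of $f_w$ in the argument $p$.

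The generator chooses the intervals, and its dependence on the latents is unrestricted. Thus $\mathfrak M_0$ consists of linear equations with arbitrary errors, while $\mathfrak M_{2L}$ allows all mechanisms that are $L$-Lipschitz in each parent.

**Treatment effects and partial identification.** Fix a probability density $\mu$ of bounded variation whose Stieltjes measure satisfies $\int|t|\,|d\mu(t)|<\infty$. Our target is
$$\psi(\mathcal M)=\int\mu(t)\,\frac{d}{dt}\mathbb E[Y_t-Y_0]\,dt=-\int\mathbb E[Y_t-Y_0]\,d\mu(t).\tag{1}$$
For $\mu$ uniform on $[t_0,d]$, this is the uniform average treatment derivative (UATD), which equals $\mathrm{ATE}(d)/(d-t_0)$. Adding Gaussian tails to $\mu$ gives the smoothed objective of Balazadeh et al. In the true model, $\psi=\tau$.

Given the empirical law $P^n$, the bounds are
$$\Big(\inf_{\mathcal M}\psi(\mathcal M),\ \sup_{\mathcal M}\psi(\mathcal M)\Big)\quad\text{s.t.}\quad\mathcal M\in\mathfrak M_\eta,\quad W_1(P_{\mathcal M},P^n)\le\alpha_n .\tag{2}$$
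We assume throughout that $W_1(P,P^n)\le\alpha_n\to0$, and write $\Delta_n(\eta)$ for the width of (2). Constants may depend on $\mathcal G$, the true model, $L$ and $\mu$, but not on $\eta$ or $n$.

## 3 Related Work

**Generative partial identification.** Program (2) is the UATD program of Balazadeh et al. (2022), built on the neural causal models of Xia et al. (2021), with $\mathfrak M_\eta$ as its search space. Tan et al. (2024) show that an unregularized version can be inconsistent, using generators that fit the data approximately. Our generators fit exactly and have almost constant slopes, so no Lipschitz bound strictly above the true slopes excludes them. Zhang (2026) derives sharp bounds for a confounded continuous treatment under Lipschitz conditions. Our question is how the width depends on an arbitrary graph near a linear model.

**Graphical identification.** Nonparametric identification rests on the district factorization of Tian and Pearl (2002), and fails exactly in the presence of a hedge (Shpitser and Pearl, 2006). We use the hedge hull of Akbari et al. (2022). The hedge theorem supplies *some* pair of indistinguishable models. We need one member of the pair to be a prescribed linear model and the other to be quantitatively close to it. Our products of centered functions along a bidirected tree adapt the parity construction of Shpitser and Pearl and the tangent-space perturbations of Evans (2018).

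At $\eta=0$, our class is essentially that of Tramontano et al. (2024), who characterize generic identification within it for non-Gaussian errors. Sankararaman et al. (2019) study linear identification when the covariance matrix is perturbed. We instead hold the entire observed law fixed.

**Continuous instruments.** Our upper bound begins by integrating over an instrument in which the treatment is monotone. This step is in the spirit of Kasy (2014), whose identification claim was corrected by Hoderlein et al. (2016). We combine it with Dobrushin's (1956) contraction argument for Markov kernels.

## 4 Partial Identification using Nearly Linear Generative Models

### 4.1 Rigid graphs

A *district* is a connected component of the bidirected part of a graph. Every node counts as its own ancestor. For $v\ne T$, let $A_v$ be the set of ancestors of $v$ in $\mathcal G[\mathbf V\setminus T]$, and let $S_v$ be the district of $\mathcal G[A_v]$ containing $v$.

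The *hull* of $S_v$ is computed by starting from $B=\mathbf V$ and repeating two steps until neither changes $B$:

1. Replace $B$ by the set of ancestors of $S_v$ in $\mathcal G[B]$.
2. Replace $B$ by the district of $\mathcal G[B]$ containing $S_v$.

**Definition 2 (Rigid graph).** The graph $\mathcal G$ is *rigid* if $S_v$ equals its hull for every $v\in A_Y$.

This can be checked in polynomial time. The usual identification algorithm tests the districts of $\mathcal G[A_Y]$, which can be larger than the sets $S_v$. Smaller sets suffice here because $Y_t$ is a linear combination of residuals, so only the mean of each residual is needed.

### 4.2 Theoretical guarantees and their limits

**Theorem 1 (Dichotomy).** *Let Assumptions 1 and 2 hold.*

*(a) If $\mathcal G$ is rigid, then every model with observed law $P$ has the true value of $\mathbb E[Y_t]$ for all $t$. For every $\eta\geq0$, both bounds in (2) converge to $\tau$.*

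*(b) If $\mathcal G$ is not rigid, there are $c,\eta_0>0$ such that for every $0<\eta\le\eta_0$ some $\mathcal M\in\mathfrak M_\eta$ satisfies*
$$P_{\mathcal M}=P,\qquad\psi(\mathcal M)\ge\tau+c\,\eta^{\lfloor m/2\rfloor}.$$
*In particular, $\Delta_n(\eta)\ge c\,\eta^{\lfloor m/2\rfloor}$ for every $n$.*

The proof is in Appendix A.

**Remark.** Part (b) limits every method, because the two models generate identically distributed samples. Any confidence interval with coverage $1-\alpha$ over $\mathfrak M_\eta$ has length at least $c\eta^{\lfloor m/2\rfloor}$ with probability at least $1-2\alpha$ under $P$.

We now define a graph $\mathcal G_m$ for each $m\ge3$. Write $m=2k+1$ or $m=2k+2$. In both cases the graph contains
$$T_1\to\cdots\to T_k=T\to Y,\qquad T_1\leftrightarrow\cdots\leftrightarrow T_k,\qquad Z_i\to T_i\quad(1\le i\le k).$$
If $m$ is odd, add $Y\leftrightarrow T_1$. If $m$ is even, add a node $X$ with $X\to Y$ and $Y\leftrightarrow X\leftrightarrow T_1$. On these graphs, Assumption 2 says only that the edge coefficients are nonzero.

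**Theorem 2 (Tightness).** *Let $m\geq 3$, and let Assumptions 1 and 2 hold on $\mathcal G_m$. There are $c,C,\eta_0>0$ such that, for all $0\le\eta\le\eta_0$,*
$$c\,\eta^{\lfloor m/2\rfloor}\le\liminf_{n\to\infty}\Delta_n(\eta)\le\limsup_{n\to\infty}\Delta_n(\eta)\le C\,\eta^{\lfloor m/2\rfloor}.$$

The proof is in Appendix B.

### 4.3 Where the exponent comes from

For the lower bound, we perturb the noise on $S_v$ in a way that changes the treatment effect. A second perturbation, spread over the hull, cancels it exactly in the observed law. The second perturbation needs the equation of $T$, so it disappears when we intervene on $T$.

Each node whose perturbation depends appreciably on its parents costs a factor $\eta$. We give two ways to arrange the cancellation. One mainly charges the nodes of the hull outside $S_v$. The other charges sinks of the hull and nodes outside it. Their exponents sum to at most $m$, so one is at most $\lfloor m/2\rfloor$.

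For the upper bound, we spread each instrument over a long interval. Each $T_i$ then retains only an $O(\eta)$ fraction of its dependence on the preceding variables, and these fractions multiply along the chain.

## 5 Examples

The table lists consequences of the theorems under Assumptions 1 and 2.

| Graph | Identified by do-calculus | Limiting width of (2) |
|---|---|---|
| Back-door, front-door | Yes | $0$ |
| $T\to M\to Y\leftarrow X$, with $T\leftrightarrow X\leftrightarrow M$ | No | $0$ |
| $\mathcal G_3$, the IV graph | No | $\Theta(\eta)$ |
| $\mathcal G_4$: $Z\to T\to Y\leftarrow X$, with $T\leftrightarrow X\leftrightarrow Y$ | No | $\Theta(\eta^2)$ |
| $\mathcal G_m$ | No | $\Theta(\eta^{\lfloor m/2\rfloor})$ |

**Identification beyond do-calculus.** In the second row, $\{T,X,M\}$ and $\{X,M\}$ form a hedge. However, $S_M$, $S_X$ and $S_Y$ are singletons equal to their hulls, so the graph is rigid.

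**Linear IV.** One experiment of Balazadeh et al. uses $T=0.5Z+3U+N_T$ and $Y=T-6U+N_Y$ with independent Gaussian inputs. Theorem 2 applies to it. The bounds converge to a point at $\eta=0$ and at no positive $\eta$. Smoothing the UATD with a fixed density does not change the order of the width.

## 6 Conclusion, Limitations and Future Work

Under our assumptions, exact identification from linear data survives either all nonlinearity or none. When it is lost, the width vanishes no faster than $\eta^{\lfloor m/2\rfloor}$, and some graph of every size $m\ge3$ attains this order.

The results concern exact optimization over $\mathfrak M_\eta$, and a fixed network architecture may search a smaller class. Assumption 1 requires private noise with full support, so it does not cover the parametrization with one uniform latent per clique used in the theorem of Balazadeh et al. The upper bound uses the far tails of the instruments and gives no finite-sample rate. We determine the extremal exponent for each graph size, but a formula for the exponent of an arbitrary graph remains open.

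## References

- S. Akbari, J. Etesami and N. Kiyavash (2022). Experimental design for causal effect identification. arXiv:2205.02232.
- V. Balazadeh, V. Syrgkanis and R. G. Krishnan (2022). Partial identification of treatment effects with implicit generative models. *NeurIPS*. arXiv:2210.08139.
- R. L. Dobrushin (1956). Central limit theorem for nonstationary Markov chains. *Theory of Probability and its Applications*.
- R. J. Evans (2018). Margins of discrete Bayesian networks. *Annals of Statistics*.
- S. Hoderlein, H. Holzmann, M. Kasy and A. Meister (2016). Erratum regarding "Instrumental variables with unrestricted heterogeneity and continuous treatment". Boston College Working Papers in Economics 896.
- M. Kasy (2014). Instrumental variables with unrestricted heterogeneity and continuous treatment. *Review of Economic Studies*.
- K. A. Sankararaman, A. Louis and N. Goyal (2019). Stability of linear structural equation models of causal inference. arXiv:1905.06836.
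- I. Shpitser and J. Pearl (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- J. Tan, J. Blanchet and V. Syrgkanis (2024). Consistency of neural causal partial identification. arXiv:2405.15673.
- J. Tian and J. Pearl (2002). A general identification condition for causal effects. *AAAI*.
- D. Tramontano, M. Drton and J. Etesami (2024). Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.
- K. Xia, K.-Z. Lee, Y. Bengio and E. Bareinboim (2021). The causal-neural connection: expressiveness, learnability, and inference. *NeurIPS*.
- J. Zhang (2026). Sharp bounds on continuous treatment effects under unobserved confounding. arXiv:2610.33278.

## Appendix A: Proof of Theorem 1

### A.1 Reduction to exact fits

A *weak model* is a random tuple $(f_w)$ of continuous functions of the parents such that
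$$f_B\perp f_{B'}\quad\text{for disjoint }B,B'\text{ with no bidirected edge between them.}\tag{3}$$
Every model is a weak model. Observed laws, interventions and the slope condition of Definition 1 make sense for weak models. We use them because (3) is preserved by convergence in law.

**Lemma 1.** *Suppose $|\psi-\tau|\le\delta$ for every weak model that has observed law $P$ and satisfies the slope condition with parameter $\eta$. Then all limit points of both bounds in (2) lie in $[\tau-\delta,\tau+\delta]$.*

*Proof.* Take feasible models along any sequence $n\to\infty$. Their observed laws converge to $P$. Their mechanisms are uniformly Lipschitz, and $|f_w(0)|\le|V_w|+L\|V_{\mathrm{pa}(w)}\|_1$. By the Arzelà–Ascoli theorem, the laws of the tuples are tight for locally uniform convergence.

Pass to a subsequence along which these laws and the endpoints of all slope intervals converge. The limit satisfies (3) and the slope condition. Its observed law is $P$, since the solution of the equations is a continuous function of the tuple. Finally, $|Y_t-Y_0|\le C|t|$, so by (1), $\psi$ is the expectation of a bounded continuous function of the tuple. Hence $\psi$ converges along the subsequence to a value in $[\tau-\delta,\tau+\delta]$. ∎

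### A.2 Rigid graphs

Fix a weak model with observed law $P$. For $B\subseteq\mathbf V$, hold the variables outside $B$ at $x$, solve the equations in $B$, and define the residual vector
$$e^B(x)=\big(V_w-b_w\cdot V_{\mathrm{pa}(w)}\big)_{w\in B}.$$
Call $B$ *matched* if $e^B(x)$ has the law of $\varepsilon_B$ for every $x$. The set $\mathbf V$ is matched.

**Lemma 2.**

1. *If $B$ is matched and $D\subseteq B$ contains all of its parents in $B$, then $D$ is matched.*
2. *If $B$ is matched and $D$ is a district of $\mathcal G[B]$, then $D$ is matched.*
3. *If $B$ is arbitrary and $D$ is a matched district of $\mathcal G[B]$, then the $D$-coordinates of $e^B(x)$ have the law of $\varepsilon_D$ for every $x$.*

*Proof.* Part 1 holds because the equations in $D$ do not involve $B\setminus D$. For the other parts, fix $x$ and a topological order of $B$. Put $D'=B\setminus D$, so that $f_D\perp f_{D'}$.

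*Part 2.* Each $V_w$ is a function of the earlier variables $V_{<w}$ and of only one of $f_D,f_{D'}$. By induction, $f_D\perp f_{D'}\mid V_{<w}$ for every $w$.

Since $B$ is matched, $V_B$ has the same law as in the true model, and this law has a positive density $p$. For $w\in D'$, the conditional density of $V_w$ given $(f_D,V_{<w})$ is therefore $p(\cdot\mid V_{<w})$. Reweight the probability measure by
$$\prod_{w\in D'}\frac{\phi(V_w)}{p(V_w\mid V_{<w})},$$
where $\phi$ is the standard normal density. Integrating in reverse order shows that $V_{D'}$ becomes standard normal and independent of $f_D$, whose law is unchanged.

Under the new measure, the conditional law of the $D$-residuals given $V_{D'}=y$ is thus the original law of $e^D(x,y)$. The reweighted law of $V_B$ depends only on $p$, so it is the same in the true model. Hence $e^D(x,y)$ has the law of $\varepsilon_D$ for almost every $y$. Continuity extends this to every $y$.

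*Part 3.* Condition on $f_{D'}$ and round its outputs to the grid $2^{-j}\mathbb Z$. Given $e\in\mathbb R^D$, solve the linear equations with residuals $e$ on $D$, together with the rounded equations on $D'$. Let $\pi(e)$ be the resulting values on $D'$.

The actual rounded system has $V_{D'}=y$ exactly when $\pi(e^D(x,y))=y$, and its $D$-residuals then equal $e^D(x,y)$. Since $D$ is matched and the grid is countable, these residuals fall in a Borel set $F$ with probability
$$\sum_y\Pr\big(\pi(\varepsilon_D)=y,\ \varepsilon_D\in F\big)=\Pr(\varepsilon_D\in F).$$
Let $j\to\infty$ and use the continuity of the mechanisms. ∎

*Proof of Theorem 1(a).* Let $v\in A_Y$. By parts 1 and 2, the hull of $S_v$ is matched, and by rigidity it equals $S_v$. The only possible parent of $A_v$ outside $A_v$ is $T$. Part 3 with $B=A_v$ therefore shows that the residual $e_v$ under $do(T=t)$ has the law of $\varepsilon_v$. By the definition of the residuals,
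$$Y_t=\tau t+\sum_{v\in A_Y}\tau_{vY}\,e_v .\tag{4}$$
Thus $\mathbb E[Y_t]$ has its true value in every weak model with observed law $P$. Lemma 1 with $\delta=0$ completes the proof. ∎

### A.3 A perturbation that changes the effect

Suppose now that $v\in A_Y$ and that $S=S_v$ differs from its hull $H$. Both sets are bidirected-connected, and every node of $H$ has a directed path within $H$ to $S$.

We have $T\in H$. Otherwise these paths would give $H\subseteq A_v$, and connectedness would give $H=S$. In particular $T$ is an ancestor of $v$, so $\tau_{Tv}\neq0$. Define three disjoint sets:
$$E=H\setminus S,\qquad R=\{w\in H: w\text{ has no child in }H\},\qquad O=\mathbf V\setminus(H\cup\mathrm{pa}(v)).$$
Then $T\in E$ and $v\in R\subseteq S$. Put
$$k_1=\begin{cases}|E|&\text{if }\mathrm{pa}(v)\subseteq E,\\|E|+1&\text{otherwise,}\end{cases}\qquad k_2=|R|+|O|.$$
A parent of $v$ that is not in $E$ lies in none of $E,R,O$. Therefore $k_1+k_2\le m$, and
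$$1\le\min(k_1,k_2)\le\lfloor m/2\rfloor.\tag{5}$$

Let $r_w=2Q_w-1$. This function is bounded and strictly increasing, and $\mathbb E\,r_w(N_w)=0$. Hence $\mathbb E[N_wr_w(N_w)]>0$, and
$$\rho_w(s):=\mathbb E\big[r_w(N_w)e^{isN_w}\big]=is\,\mathbb E[N_wr_w(N_w)]+o(s)\qquad(s\to0).\tag{6}$$
We write $x_w,c_w,n_w$ for values of $V_w,C_w,N_w$. For a frequency $K>0$, define
$$\Gamma=e^{iK\,b_v\cdot x_{\mathrm{pa}(v)}}\prod_{w\in S}r_w(n_w).$$
Let $\Gamma_t$ be its value in the true model under $do(T=t)$. Under this intervention,
$$b_v\cdot V_{\mathrm{pa}(v)}=\tau_{Tv}t+\sum_{w\in S\setminus v}\tau_{wv}N_w+\ell,$$
where $\ell$ does not depend on $t$ and is independent of $N_S$. Since $r_v(N_v)$ has mean zero, only the term $\tau_{vY}N_v$ of $Y_t$ contributes to $\mathbb E[Y_t\Gamma_t]$. Thus
$$\mathbb E[Y_t\Gamma_t]=z\,e^{iK\tau_{Tv}t},\qquad z=\tau_{vY}\,\mathbb E[N_vr_v(N_v)]\,\mathbb E[e^{iK\ell}]\prod_{w\in S\setminus v}\rho_w(K\tau_{wv}).\tag{7}$$
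By (6) and Assumption 2, we can fix a small $K$, independent of $\eta$, such that $\rho_p(Kb_{vp})\ne0$ for all $p\in\mathrm{pa}(v)$ and
$$z^*:=iK\tau_{Tv}\,z\int e^{iK\tau_{Tv}t}\mu(t)\,dt\ne0.\tag{8}$$

### A.4 Two expansions of the perturbation

A *factor at $w$* is a continuous complex function $h(n_w,c_w,x_{\mathrm{pa}(w)})$ with a continuous gradient in the parents, such that
$$\int h\,q_w\,dn_w=0\quad\text{for all }c_w,\ x_{\mathrm{pa}(w)}.$$
A factor may depend on $\eta$. It has *cost* $j\in\{0,1\}$ if, uniformly in its arguments and in small $\eta$,
$$\eta^j|h|\le C,\qquad\eta^j\|\nabla_xh\|\le C\eta .$$
Multiplying a factor at $w$ by $e^{-i\eta x_p}$, for $p\in\mathrm{pa}(w)$, gives a factor of the same cost.

An *expansion of order $k$* writes $\Gamma$ as a sum of a fixed finite number of products $\prod_{w\in H}h_w$. Each $h_w$ must be a factor at $w$, and the costs in each product must total at most $k$. The identity is required whenever $x_w=b_w\cdot x_{\mathrm{pa}(w)}+c_w+n_w$ for all $w$.

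**Lemma 3.** *$\Gamma$ has an expansion of order $k_1$.*

*Proof.* When $\rho_w(s)\ne0$, put $a_w(s)=\mathbb E[e^{isN_w}]/\rho_w(s)$ and
$$h^0_{w,s}=a_w(s)\,r_w(n_w),\qquad h^1_{w,s}=\big(1-a_w(s)\,r_w(n_w)\big)\,e^{is(b_w\cdot x_{\mathrm{pa}(w)}+c_w+n_w)}.$$
Both are factors at $w$, and
$$e^{isx_w}=h^0_{w,s}\,e^{isx_w}+h^1_{w,s}.\tag{9}$$
For fixed $s$, their costs are $0$ and $1$ respectively. For $s=\eta$, both have cost $1$, since $|a_w(\eta)|\le C/\eta$ by (6).

For every $w\in E$, multiply $\Gamma$ by
$$1=h^0_{w,\eta}+h^1_{w,\eta}\,e^{-i\eta x_w}.\tag{10}$$
Expand the product, and attach each multiplier $e^{-i\eta x_w}$ to the factor at a child of $w$ in $H$. Each node of $E$ then costs $1$. The node $v$, which carries the exponential in $\Gamma$, costs $1$, and the other nodes of $S$ cost $0$. This gives order $|E|+1$.

If $\mathrm{pa}(v)\subseteq E$, use (10) only on $E\setminus\mathrm{pa}(v)$. For each $p\in\mathrm{pa}(v)$, expand the term $e^{iKb_{vp}x_p}$ of $\Gamma$ by (9), and attach any remaining exponential to $v$. A parent costs $1$ only if it takes $h^1$. The node $v$ costs $1$ only if some parent takes $h^0$. So $v$ and its parents together cost at most $|\mathrm{pa}(v)|$, which gives order $|E|$. ∎

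**Lemma 4.** *$\Gamma$ has an expansion of order $k_2$.*

*Proof.* Every node of $H$ has a directed path within $H$ to $R$. By Assumption 2, we can choose real numbers $(\lambda_u)_{u\in R}$ such that
$$\xi_w:=\sum_{u\in R}\lambda_u\tau^H_{wu}\ne0\quad\text{for all }w\in H.$$
Note that $\xi_u=\lambda_u$ for $u\in R$. Solving the linear equations inside $H$ gives
$$\sum_{u\in R}\lambda_ux_u=\sum_{w\in H}\xi_w\Big(c_w+n_w+\sum_{p\in\mathrm{pa}(w)\setminus H}b_{wp}x_p\Big).$$
Substitute the equation of each $u\in R$ on the left, cancel its error term, and move everything to the right. Assign the term $-\lambda_ub_u\cdot x_{\mathrm{pa}(u)}$ to $u$. For each $p\notin H$, assign all remaining terms in $x_p$ to one child of $p$ in $H$, choosing $v$ when possible. We obtain
$$\sum_{w\in H\setminus R}\xi_w(c_w+n_w)+\sum_{w\in H}\zeta_w\cdot x_{\mathrm{pa}(w)}=0,\tag{11}$$
where $\zeta_w=0$ outside a set $R'\supseteq R$ of size at most $|R|+|O|=k_2$.

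For $w\in H\setminus R$, let $\beta_w=r_w$ if $w\in S$, and $\beta_w=1$ otherwise. Consider the $m$ linear functionals
$$\mathcal L_{wj}(\beta)=\mathbb E\big[\beta(N_w)e^{ij\xi_wN_w}\big],\qquad1\le j\le m,$$
on bounded continuous functions. They are linearly independent, because the frequencies are distinct and $q_w>0$. Choose bounded continuous functions $d_{wl}$ with $\mathcal L_{wj}(d_{wl})=\mathbf 1\{j=l\}$. Put $\beta_{wl}=\mathcal L_{wl}(\beta_w)d_{wl}$ for $l<m$, and $\beta_{wm}=\beta_w-\sum_{l<m}\beta_{wl}$. Then
$$\beta_w=\sum_{l=1}^m\beta_{wl},\qquad\mathcal L_{wj}(\beta_{wl})=0\quad(j\ne l).\tag{12}$$

Insert these decompositions into $\Gamma$ and expand. Each term chooses an index $l(w)$ for each $w\in H\setminus R$. There are fewer than $m$ such nodes, so some $j\in\{1,\dots,m\}$ is not chosen.

Multiply that term by the exponential of $ij$ times the left side of (11). This multiplier equals $1$. Distribute it among the nodes as in (11). The function at each $w\in H\setminus R$ has mean zero by (12). The function at each $u\in R$ has mean zero because it depends on $n_u$ only through $r_u$. All these factors are bounded with bounded gradients, and those outside $R'$ do not depend on the parents. The total cost is at most $|R'|$. ∎

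### A.5 From an expansion to a model

**Lemma 5.** *Suppose $\Gamma$ has an expansion of order $k\ge1$, and fix $\varphi\in\mathbb R$. There is $c_0>0$ such that, for all small $\eta$, some $\mathcal M\in\mathfrak M_\eta$ has $P_{\mathcal M}=P$ and*
$$\mathbb E_{\mathcal M}[Y_t]=\mathbb E[Y_t]+c_0\eta^k\operatorname{Re}\big(e^{i\varphi}\,\mathbb E[Y_t\Gamma_t]\big)\quad\text{for all }t,$$
*where the expectations on the right are taken in the true model.*

*Proof.* Distribute $\eta^k$ among the factors of each product, and split the factors into real and imaginary parts. This gives real factors of cost $0$ with
$$-\eta^k\operatorname{Re}(e^{i\varphi}\Gamma)=\sum_{j=1}^J\prod_{w\in H}h_{wj}.\tag{13}$$
For a constant $\gamma\in(0,1)$, define further factors of cost $0$ on $S$:
$$h_{w0}=r_w\quad(w\ne v),\qquad h_{v0}=\gamma^{|E|}\eta^k\,r_v\cos\big(Kb_v\cdot x_{\mathrm{pa}(v)}+\varphi\big).$$

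*The mechanisms.* Choose a bidirected spanning tree of $S$ for the index $0$, and one of $H$ for each index $j\ge1$. For each index and each edge of its tree, introduce a new independent latent, uniform on $[-\sqrt3,\sqrt3]$ and shared by the two endpoints. Let $\chi_{wj}$ be the product of the index-$j$ latents at $w$, with an empty product equal to $1$. Put
$$g_w=\gamma\sum_j\chi_{wj}h_{wj},$$
summing over the trees that contain $w$. In particular, $g_w=0$ outside $H$. Choose $\gamma$, independently of $\eta$, so that $|g_w|\le1/2$ and $|\partial g_w/\partial x_p|\le\eta/(4\kappa)$ for all $w,p$.

Then $q_w(1+g_w)$ is a positive probability density in $n_w$. Define $\mathcal M$ by
$$V_w=b_w\cdot V_{\mathrm{pa}(w)}+C_w+\tilde N_w,\qquad\int_{-\infty}^{\tilde N_w}q_w(1+g_w)\,dn_w=Q_w(N_w).$$
This model respects $\mathcal G$.

*The slopes.* The function $q_w\,\partial g_w/\partial x_p$ integrates to zero, so its partial integral can be bounded using either tail. Implicit differentiation and Assumption 1 give
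$$\Big|\frac{\partial\tilde N_w}{\partial x_p}\Big|\le\frac{\eta}{4\kappa}\cdot\frac{\min(Q_w,1-Q_w)(\tilde N_w)}{q_w(\tilde N_w)/2}\le\frac\eta2 .$$
Hence $\mathcal M\in\mathfrak M_\eta$ for small $\eta$.

*The observed law.* Given $(C_w)$ and the new latents, the vector $\tilde N$ has density $\prod_wq_w(1+g_w)$. Here $x$ is computed from $(c,n)$ by the linear equations, so it does not involve the new latents.

Expand $\prod_w(1+g_w)$ and average over the new latents, which have mean $0$ and variance $1$. If a node chooses index $j$, the term vanishes unless all its neighbors in tree $j$ also choose $j$. So the whole tree must choose $j$. All trees contain $v$, so at most one index occurs. By (13), the average is
$$1+\gamma^{|S|}\prod_{w\in S}h_{w0}+\gamma^{|H|}\sum_{j=1}^J\prod_{w\in H}h_{wj}=1 .$$
Thus $(C,\tilde N)$ has the law of $(C,N)$, and $P_{\mathcal M}=P$.

*The interventional law.* Under $do(T=t)$, the same calculation applies with the node $T$ omitted. Every tree of index $j\geq1$ contains $T$, so only the index $0$ survives. The law of $(C,\tilde N_{\mathbf V\setminus T})$ therefore has density
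$$1+\gamma^{|H|}\eta^k\operatorname{Re}(e^{i\varphi}\Gamma_t)$$
relative to that of $(C,N_{\mathbf V\setminus T})$. The outcome is the same linear function of these vectors in both models. Take $c_0=\gamma^{|H|}$. ∎

*Proof of Theorem 1(b).* By Lemmas 3 and 4, we may apply Lemma 5 with $k=\min(k_1,k_2)$. Choose $\varphi$ with $e^{i\varphi}z^*=|z^*|$. Equations (1), (7) and (8) give
$$\psi(\mathcal M)-\tau=c_0|z^*|\,\eta^k.$$
By (5), this is at least $c_0|z^*|\eta^{\lfloor m/2\rfloor}$ for $\eta\le1$. Both $\mathcal M$ and the true model are feasible in (2) for every $n$. ∎

## Appendix B: Proof of Theorem 2

In $\mathcal G_m$, the set $S_Y$ is $\{Y\}$ or $\{X,Y\}$, and its hull consists of all nodes except the instruments. The graph is not rigid, so Theorem 1(b) gives the lower bound.

By Lemma 1, it remains to show $|\psi-\tau|\le C\eta^{\lfloor m/2\rfloor}$ for every weak model that has observed law $P$ and satisfies the slope condition. Write $f_i$ for the mechanism of $T_i$, and $a_i\ne0$ for the true coefficient of $Z_i$. Assume $\theta:=\eta/\min_i|a_i|\le1/2$.

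**Fixing the instruments.** By (3), $Z$ is independent of all other mechanisms, and it has a positive density. Hold each $Z_i$ at $s_i/a_i$. The resulting law of the other variables is a conditional law of $P$ and is weakly continuous in $s$. It therefore agrees with that of the true model for every $s$.

Changing $s_i$ leaves the earlier nodes of the chain unchanged. Comparing means of $T_i$ then shows that $a_i$ lies in the slope interval of $Z_i\to T_i$. Hence
$$F_i(s_i,y):=f_i(s_i/a_i,y)$$
has difference quotients in $s_i$ within $[1-\theta,1+\theta]$. The argument $y$, which is the value of $T_{i-1}$, is absent when $i=1$.

**An identity for the error.** If $m$ is even, let $\beta$ be any point of the slope interval of $X\to Y$. If $m$ is odd, omit $X$ and $\beta$ below. Put
$$\Phi_t=f_Y(t,X)-\tau t-\beta X-\mathbb E_P[Y-\tau T-\beta X].$$
Then $\mathbb E\Phi_t$ is the difference between $\mathbb E[Y_t]$ and its true value. Since $\Phi_T$ is a linear function of the observed variables,
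$$\mathbb E|\Phi_t|\le\mathbb E|\Phi_T|+2L\,\mathbb E|T-t|\le C(1+|t|).\tag{14}$$

In the true model, the quantity $Y-\tau T-\beta X$ does not depend on $s$, and $T$ equals $s_k$ plus a term free of $s_k$. For every continuous compactly supported $\phi$ and all $s_1,\dots,s_{k-1}$, it follows that
$$\int_{\mathbb R}\mathbb E_s[\phi(T)\Phi_T]\,ds_k=0 .$$
This identity involves only the laws with the instruments fixed, so it holds in our weak model.

Let $J(t,y)$ be the derivative at $t$ of the inverse of $F_k(\cdot,y)$. Taking an upper limit of difference quotients gives a jointly measurable version with values in $[1/(1+\theta),1/(1-\theta)]$. This interval contains $1$, lies in $[2/3,2]$, and has length at most $3\theta$. A change of variables gives
$$\int\phi(t)\,\mathbb E_s\big[\Phi_t\,J(t,T_{k-1})\big]\,dt=0.\tag{15}$$

**Contraction along the chain.** Suppose first that $k\ge2$. For a positive integer $\sigma$, draw $s_i$ independently and uniformly from $[-\sigma^i,\sigma^i]$, for $i<k$. Condition on the mechanisms, and let $\nu_i$ be the law of $T_i$. Define $\nu_i'$ in the same way, except that $T_1$ is replaced by a uniform variable on $[-\sigma,\sigma]$. Put
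$$\Lambda_\sigma(t)=\int J(t,y)\,\nu_{k-1}(dy),\qquad\Lambda'_\sigma(t)=\int J(t,y)\,\nu'_{k-1}(dy).$$
For $k=1$, put $\Lambda_\sigma(t)=J(t)$ and $\Lambda'_\sigma(t)=1$. In both cases $\Lambda_\sigma$ depends only on $f_1,\dots,f_k$, and $\Lambda'_\sigma$ only on $f_2,\dots,f_k$. Averaging (15) shows that, for almost every $t$ and all $\sigma$,
$$\mathbb E[\Phi_t\Lambda_\sigma(t)]=0.\tag{16}$$

We claim that, almost surely,
$$\limsup_{\sigma\to\infty}\ \sup_t|\Lambda_\sigma(t)-\Lambda'_\sigma(t)|\le(3\theta)^k.\tag{17}$$
For $k=1$ this follows from the range of $J$. For $k\ge2$, fix the mechanisms and let $\sigma\to\infty$. By induction on $i$, both $\nu_i$ and $\nu'_i$ are eventually supported in $[-2\sigma^i,2\sigma^i]$, because $|F_i(0,y)|=o(\sigma^i)$ uniformly over $|y|\le2\sigma^{i-1}$.

For all such $y$, the density of $F_i(s_i,y)$ is at least $1/(2\sigma^i(1+\theta))$ on the common interval $|t|\le(1-\theta-o(1))\sigma^i$. These transition laws therefore share a component of mass at least $1-2\theta-o(1)$. The same holds for the pair $\nu_1,\nu'_1$.

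So the initial total variation distance is at most $2\theta+o(1)$, and each transition multiplies it by at most $2\theta+o(1)$. Thus
$$d_{\mathrm{TV}}(\nu_{k-1},\nu'_{k-1})\le(2\theta+o(1))^{k-1}.$$
Since the oscillation of $J$ is at most $3\theta$, (17) follows.

**Using the missing bidirected edges.** If $m$ is odd, put $\Phi^0_t=0$. If $m$ is even, let $\Phi_t^0$ be $\Phi_t$ with the value of $X$ replaced by $0$, so that it depends only on $f_Y$. By (3), in both cases,
$$\Phi_t\perp\Lambda'_\sigma,\qquad\Phi^0_t\perp(\Lambda_\sigma,\Lambda'_\sigma).$$
Together with (16), this gives
$$-\mathbb E\Phi_t\cdot\mathbb E\Lambda_\sigma(t)=\operatorname{Cov}\big(\Phi_t,\Lambda_\sigma(t)\big)=\operatorname{Cov}\big(\Phi_t-\Phi^0_t,\ \Lambda_\sigma(t)-\Lambda'_\sigma(t)\big).$$
The weights lie in $[2/3,2]$, so (17) and the reverse Fatou lemma yield
$$|\mathbb E\Phi_t|\le3\,(3\theta)^k\,\mathbb E|\Phi_t-\Phi^0_t| .$$
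This holds for almost every $t$, and hence for every $t$ by continuity.

If $m=2k+1$, (14) bounds the right side by $C\eta^k(1+|t|)$. If $m=2k+2$, the choice of $\beta$ gives $|\Phi_t-\Phi^0_t|\le\eta|X|$, so the right side is at most $C\eta^{k+1}$. In both cases,
$$|\mathbb E\Phi_t|\le C\eta^{\lfloor m/2\rfloor}(1+|t|).$$
Integrating against $|d\mu|$ in (1) gives $|\psi-\tau|\le C\eta^{\lfloor m/2\rfloor}$. ∎
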